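# Fixed Lattices Lose to Independent Proposals in High-Accuracy Sampling of High-Dimensional Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Global Likelihood Sampler (GLS) shifts a fixed lattice at random and selects one of its points with probability proportional to the likelihood. Its premise is that a lattice supplies better candidates than independent uniform points. We prove that in high dimension and at high accuracy the reverse holds. Our targets are $d$-dimensional mixtures of wrapped normal distributions with weights at least $d^{-O(1)}$, whose covariances are bounded, well conditioned, comparable, and either isotropic or small. The total variation tolerance $\epsilon$ satisfies $\log d\ll\log(1/\epsilon)=O(d)$. Then every fixed lattice, under every selection rule, needs at least $\epsilon^{-c}$ times as many points as suitably resampled independent proposals, where $c>0$ does not depend on $d$. When $\log(1/\epsilon)/d$ is small, ordinary importance resampling already has this advantage. In that range some lattice loses at most a factor $\epsilon^{-1-o(1)}$, and redrawing the lattice for each sample reduces the loss to $\epsilon^{-o(1)}$. The main step is a nonasymptotic lower bound on the mean absolute error of every randomly shifted equal-weight cubature rule, proved with a moment inequality along optimal transport rays.

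**KEYWORDS:** Good lattice point; Importance resampling; Lower bound; Optimal transport; Soft covering

## 1. Introduction

Many distributions in Bayesian computation are known only up to a constant and have several separated modes. One way to avoid being trapped in a mode is to evaluate the density at candidates spread over the whole domain and to return one of them. The cost of such a method is the number of candidates, so it matters how they are placed.

Sampling/Importance Resampling (SIR) uses independent candidates (Skare, Bølviken, and Holden 2003). The number it needs is governed by the upper tail of the likelihood ratio; see Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023). Selection rules based on Poisson processes use the same candidates more efficiently (Maddison 2016; Li and El Gamal 2018; Theis and Yosri 2022).

Quasi-Monte Carlo methods replace independent candidates by evenly spread ones (Vandewoestyne and Cools 2010; Ning and Tao 2020). Yi, Liu, Liu, and Zhou (2023) developed the Global Likelihood Sampler (GLS), which uses a randomly shifted Good Lattice Point (GLP) set. They bounded the error of its distribution function in fixed dimension, and tested it on normal mixtures in high dimension. Whether a lattice can be better than independent candidates as the dimension grows was left unanswered.

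The total variation error of GLS is the distance between a periodized version of the target and the uniform distribution. For normal targets this is the $L^1$ flatness factor of the lattice, for which upper bounds are given by Debris-Alazard et al. (2023) and Luzzi, Ling, and Bloch (2023). It is also a soft-covering error. Hayashi (2006) bounded such errors for random codebooks, and Yagli and Cuff (2019) found the exact random-codebook exponent on discrete channels. Results about *every* configuration are harder to obtain. Cohn and de Courcy-Ireland (2018) proved one for the Gaussian energy, which is a quadratic criterion, and Hoehner and Kur (2026) proved one for antipodal partial coverings of a sphere. A quadratic lower bound does not give a lower bound in total variation, because it can be caused by very rare shifts.

We show that every lattice is worse than independent candidates by a power of $1/\epsilon$. This holds for wrapped normal mixtures with isotropic or narrow modes, bounded and comparable covariance eigenvalues, and weights at least $d^{-O(1)}$, at tolerances with $\log d\ll\log(1/\epsilon)=O(d)$. No choice of generating vector or selection probabilities avoids the loss. Our main inequality applies to the integration error of all equal-weight designs. To our knowledge, it is the first bound for arbitrary designs that improves the elementary likelihood-ratio bound by a power of $1/\epsilon$ throughout this range.

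Section 2 describes the samplers and their elementary bounds. Section 3 states the main inequality and derives the design sizes under a tail assumption. Section 4 verifies that assumption for normal mixtures. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Global Likelihood Sampler and Independent Proposals

Let $f$ be a positive probability density on $[0,1)^d$, with addition modulo 1. Integrals are over this set unless stated otherwise. A *sampler with $M$ proposals* generates $M$ uniformly distributed points, with arbitrary dependence, and returns one of them. Its selection rule may be random and may use complete knowledge of $f$. Its *error* is the total variation distance between the law of its output and $f$. A *lattice* is a finite subgroup of $[0,1)^d$. Every GLP set is a translate of one.

**Algorithm 1** Four samplers with $M$ proposals

1. **GLS.** Fix a lattice $Y=\{y_1,\dots,y_M\}$. Draw a uniform $U$, and return $U+y_k$ with probability proportional to $f(U+y_k)$.
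2. **Redrawn GLS.** Let $M$ be prime. Draw $z$ uniformly from $\{0,\dots,M-1\}^d$, and run GLS once with $y_k=kz/M$.
3. **SIR.** Draw independent uniform $X_1,\dots,X_M$, and return $X_k$ with probability proportional to $f(X_k)$.
4. **Ordered resampling.** Draw the same points and the first $M$ arrival times $\Gamma_k$ of a unit-rate Poisson process. Return the $X_k$ that minimizes $\Gamma_k/f(X_k)$.

None of the four needs the normalizing constant. For any design $Y=\{y_1,\dots,y_M\}$, put

$$
Z_Y(u)=\frac1M\sum_{k=1}^M f(u+y_k),\qquad 
\mathcal E(Y)=\frac12\int|Z_Y-1|=\int (Z_Y-1)_+ .
$$

Thus $2\mathcal E(Y)$ is the mean absolute relative error with which the shifted design estimates the normalizing constant.

**Proposition 1.** If $Y$ is a lattice, the output of GLS has density $f/Z_Y$ and error $\mathcal E(Y)$. Every other rule for selecting a point of $U+Y$ has error at least $\mathcal E(Y)$.

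The other samplers are controlled by the tail function

$$
T(a)=\int_{\{f\ge a\}}f .
$$

The following bounds are standard in the work on independent proposals cited above. We prove them for completeness.

**Proposition 2.**

(1) Every sampler with $M$ proposals has error at least $\int(f-M)_+$, and hence at least $(1-M/a)T(a)$ for every $a\ge M$.

(2) Ordered resampling has error at most $e^{-M/8}+\int f e^{-M/(2f)}$.

(3) SIR has error at most $\int f\min(1,f/M)=M^{-1}\int_0^M T(a)\,da$.

Part (1) sees only those points whose weight $f/M$ exceeds 1. A point of smaller weight also raises $Z_Y$, but a carefully built design might compensate by giving the other points less weight at the same shift. Smoothness alone cannot exclude this. If $f$ is analytic and $Y$ is a lattice, then $f/Z_Y$ is an analytic density at distance $\mathcal E(Y)$ from $f$, and GLS samples it exactly. We show that for normal mixtures such compensation is severely limited.

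## 3. Theoretical Results

Let $\epsilon\in(0,1)$ be the tolerance and $\ell=\log(1/\epsilon)$. We use the following assumptions.

**Assumption 1.** $f=\sum_{j=1}^n w_jf_j$, where the $w_j>0$ sum to one and $f_j$ is the density of $N(\mu_j,\Sigma_j)$ modulo 1. The covariances are positive definite, with $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$.

Such an $f$ is analytic and not constant, so $T$ is continuous. Let $a_*$ solve $T(a_*)=\epsilon$.

**Assumption 2.** As $d\to\infty$, $\kappa$ is fixed, and $\sigma^2I\preceq\Sigma_j\preceq\kappa\sigma^2I$ for some $\sigma=\sigma_d\in(0,1]$. Moreover, $\min_jw_j\ge d^{-O(1)}$ and $\ell/\log d\to\infty$.

**Assumption 3.** For a constant $\beta\ge0$, $T(a)\le\epsilon^{1-o(1)}(a_*/a)^\beta$ uniformly in $0<a\le a_*$.

The locations $\mu_j$ are unrestricted, and the modes may overlap. Assumption 3 says that the upper tail of $\log f$ does not fall abruptly. Section 4 shows that this is a consequence of high dimension for isotropic or narrow modes.

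The proof has two ingredients. The first is one-dimensional.

**Lemma 1.** Let $m\ge2$ be even and $\omega^2=1/(1600m)$. Let $\nu$ be a nonnegative measure on $(0,\infty)$ such that $b_i=e^{-\omega^2i^2/2}\int z^i\,d\nu(z)$ is finite for $0\le i<2m$. Then

$$
b_0\ge 1-e^{-2m}-e^{3m}\max_{m\le i<2m}|b_i-1| .
$$

The values of a positive combination of normal densities at close, equally spaced points of a line have this form. Lemma 1 says that if such a function is nearly 1 on a segment, it cannot fall much below 1 nearby, although it may rise above 1. The proof uses a one-sided polynomial, in the tradition of the Chebyshev–Markov moment inequalities (Karlin and Studden 1966).

The second ingredient supplies the lines. It is a known consequence of displacement interpolation (McCann 1997; Cordero-Erausquin, McCann, and Schmuckenschläger 2001).

**Lemma 2.** Let $\gamma$ be the standard normal law on $\mathbb R^d$. Let $G$ have the law $\gamma$ conditioned on a set of probability $p\in(0,1)$. There is a vector $W=W(G)$ such that

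(1) for $0\le\lambda\le1$, the law of $G+\lambda W$ is at most $p^{\lambda-1}\gamma$;

(2) $P\{|W|^2>8\log(1/p)\}\le p^{1/2}$.

Together they give the main inequality, which holds in every dimension.

**Theorem 1.** Suppose that Assumption 1 holds. Let $a>0$, $b\ge0$ and an even integer $m\ge2$ satisfy

$$
T(e^{-4m}a)\le e^{bm}\,T(a),\qquad 
\max_j\int_{\{f\ge a\}}f_j\le\exp\{-12800\,\kappa(b+6)^2m\}. \tag{1}
$$

Then every design $Y$ with $M\le e^m a$ points satisfies

$$
\mathcal E(Y)\ge(1-11e^{-m})\,T(a).
$$

Proposition 2(1) gives nothing from the level $a$ once $M\ge a$. Theorem 1 retains almost all of $T(a)$ up to $M=e^ma$. When $b$ and $\kappa$ are bounded and the weights are not too small, $m$ can be proportional to $\log\{1/T(a)\}$.

The idea is to start from a shift at which some design points are heavy, meaning that $f\ge a$ there. Lemma 2 moves this shift along a line to shifts at which heavy points are rare and $Z_Y$ is nearly 1. The points that were not heavy at the start therefore have total weight nearly 1 on that part of the line. By Lemma 1, they have total weight at least nearly 1 at the start too. The weight of the heavy points is thus an uncompensated excess.

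To convert errors into design sizes, we also need $T$ not to be too flat.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold. There is a constant $c_1>0$ such that, for large $d$, $a_*\ge1/2$, $\sigma^2a_*\ge c_1$, and

$$
T(a_*/e)\ge(1+c_1d^{-1/2})\,\epsilon,\qquad T(ea_*)\le\frac{\epsilon}{1+c_1d^{-1/2}} .
$$

Let $M_{\rm opt}$ be the smallest number of proposals with which any sampler has error at most $\epsilon$. Let $M_{\rm ord}$, $M_{\rm SIR}$ and $M_{\rm re}$ be the corresponding numbers for ordered resampling, SIR and redrawn GLS. Let $M_{\rm lat}$ be the smallest size of a fixed lattice with which some selection rule has error at most $\epsilon$. The lattice may be chosen with full knowledge of $f$.

**Theorem 2.** Suppose that Assumptions 1–3 hold. For all large $d$:

(1) Independent proposals are nearly optimal:
$$
a_*/(3d)\le M_{\rm opt}\le M_{\rm ord}\le 45\,a_*\ell .
$$

(2) Every fixed lattice loses a power of $1/\epsilon$:
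$$
M_{\rm lat}\ge a_*\,\epsilon^{-c},\qquad c=\frac{10^{-6}}{\kappa(1+\beta)^2}.
$$
The same lower bound holds for the size of every design $Y$ with $\mathcal E(Y)\le\epsilon$.

(3) If $\beta<1$, then
$$
\max(M_{\rm SIR},M_{\rm re})\le a_*\epsilon^{-o(1)},\qquad M_{\rm lat}\le a_*\epsilon^{-1-o(1)} .
$$

Since $d$ and $\ell$ are $\epsilon^{-o(1)}$, parts (1) and (2) give $M_{\rm lat}/M_{\rm ord}\ge\epsilon^{-c+o(1)}$. For $\beta<1$, the logarithm of $M_{\rm lat}/M_{\rm SIR}$ has exact order $\log(1/\epsilon)$. Part (2) also shows that estimating the normalizing constant with any shifted equal-weight rule costs a power of $1/\epsilon$ more than sampling.

## 4. Application—Mixed Normal Targets

We now verify Assumption 3 for the kind of target on which GLS was originally tested.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, that $\ell\le\eta d$ for a constant $\eta$, and that one of the following holds:

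(a) every $\Sigma_j$ is a multiple of the identity;

(b) $\sigma^2\log d\to0$.

Then Assumption 3 holds with $\beta=\beta(\eta,\kappa)<\infty$, so $M_{\rm lat}/M_{\rm ord}\ge\epsilon^{-c+o(1)}$. If $\eta$ is small enough in terms of $\kappa$, one can take $\beta<1$, and then

$$
\epsilon^{-c+o(1)}\le \frac{M_{\rm lat}}{M_{\rm SIR}}\le\epsilon^{-1-o(1)} .
$$

In case (b), it suffices for this that $\eta<\frac12\log2-\frac14\approx0.0966$.

The test family of Yi et al. (2023) has $n$ equally weighted isotropic modes with $\sigma^2=(\rho/n)^{2/d}/64$. For fixed $\rho$ and $n$, its wrapped version falls under case (a) with $\kappa=1$. Hence, whenever $\log d\ll\ell\ll d$, the best lattice for this family needs a power of $1/\epsilon$ more points than SIR.

Yi et al. truncate the target to the cube instead of wrapping it. For narrow interior modes this makes no difference. If all $\mu_j\in[1/4,3/4]^d$ and $\sigma^2\ell\to0$, the mass outside the cube is at most $2de^{-1/(32\kappa\sigma^2)}=o(\epsilon^2)$. The two densities are then at $L^1$ distance $o(\epsilon^2)$. Both $\mathcal E(Y)$ and the integral bounds of Proposition 2 are Lipschitz in this distance, and the proof of Theorem 2 has a margin of order $\epsilon/\sqrt d$. Its conclusions for fixed lattices, SIR and ordered resampling therefore hold for these truncated targets too.

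## 5. Conclusions and Discussions

In the regime considered here, a fixed lattice is a handicap. Selecting a point of $U+Y$ cannot change the coset of $U$, so the sampler inherits the whole integration error of the lattice. Theorem 1 shows that no design can make this integration error as small as the error of the best independent-proposal sampler. When $\beta<1$, drawing a new generating vector with each shift removes the power loss.

These findings do not conflict with the convergence results of Yi et al. (2023), which concern distribution functions as $M\to\infty$ in fixed dimension. Our lower bound for sampling also does not cover fixed designs that are not lattices, for which we bound only the integration error.

We have not determined the exact power. For $\beta<1$ it lies between $c$ and 1. Our $c$ is small and has not been optimized, so the theorems establish an asymptotic separation and do not predict its size in moderate dimensions. Whether the power equals 1, and what happens at a fixed tolerance, remain open.

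## Appendix: Proofs

### A.1. Proofs of Propositions 1 and 2

*Proposition 1.* The output of GLS has density $\sum_k f(x)/\{MZ_Y(x-y_k)\}$. This equals $f/Z_Y$, because $Z_Y$ is $Y$-periodic. For every nonnegative $Y$-periodic function $g$, we have $\int fg=\int Z_Yg$. Taking $g=|1-1/Z_Y|$ gives the error of GLS.

The set $B=\{Z_Y>1\}$ is periodic. Under any rule, the output lies in $B$ exactly when $U$ does, which has probability $\int_B1$. The target gives $B$ the probability $\int_BZ_Y$. The difference is $\mathcal E(Y)$. ∎

*Proposition 2.* (1) By a union bound, the output has density at most $M$.

(2) Extend both sequences to all $k\ge1$. The points $(\Gamma_k/f(X_k),X_k)$ form a Poisson process with intensity $dt\,f(x)\,dx$. Let $(S,X_K)$ be the point with the smallest first coordinate. Then $X_K\sim f$, and $S$ is an independent standard exponential variable. The sampler returns $X_K$ unless $K>M$. In that case $\Gamma_M\le M/2$ or $Sf(X_K)>M/2$. These events have probabilities at most $(\sqrt e/2)^M\le e^{-M/8}$ and $\int fe^{-M/(2f)}$.

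(3) By Jensen's inequality, the output density is

$$
f(x)\,E\Big[\Big\{\frac{f(x)}M+\frac1M\sum_{k=2}^Mf(X_k)\Big\}^{-1}\Big]\ge\frac{f(x)}{1+f(x)/M}. \tag{2}
$$

The error is the integral of the positive part of $f$ minus this density. It is therefore at most $\int f^2/(f+M)\le\int f\min(1,f/M)$. ∎

### A.2. Proof of Lemma 1

Let

$$
Q(z)=m\binom{2m-1}{m}\int_0^z v^{m-1}(1-v)^{m-1}\,dv=\sum_{i=m}^{2m-1}q_iz^i .
$$

Then $Q(1)=1$. Since $m-1$ is odd, $Q$ increases on $(0,1)$ and decreases on $(1,\infty)$. Hence $Q\le1$ on $(0,\infty)$. Expanding the integrand gives $\sum_i|q_i|\le8^m$, so

$$
\sum_i|q_i|e^{\omega^2i^2/2}\le8^me^{2m^2\omega^2}\le e^{3m}.
$$

Integrating $Q'$ between $z$ and 1, and using $|1-z|\le|\log z|\max(1,z)$, gives

$$
1-Q(z)\le4^m|1-z|^m\max(1,z)^{m-1}\le4^m|\log z|^m\max(1,z)^{2m}.
$$

Let $\xi\sim N(0,1)$. We have $E\xi^{2m}\le m^m$ and $Ee^{4m\omega\xi_+}\le2e^{8m^2\omega^2}$. By the Cauchy–Schwarz inequality,

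$$
1-EQ(e^{\omega\xi})\le\sqrt2\,(4\omega\sqrt m)^me^{4m^2\omega^2}
=\sqrt2\,(e^{1/400}/10)^m\le e^{-2m}.
$$

Finally, $Ee^{i\omega\xi}=e^{\omega^2i^2/2}$ for each integer $i$. Therefore

$$
b_0\ge\int Q\,d\nu=EQ(e^{\omega\xi})+\sum_iq_ie^{\omega^2i^2/2}(b_i-1),
$$

and the two estimates above give the result. ∎

### A.3. Proof of Lemma 2

We use the following facts from McCann (1997). Given two absolutely continuous probability laws on $\mathbb R^d$, there is a convex function $\Psi$ whose gradient maps the first to the second. For $\lambda\in[0,1]$, the image of the first law under $x\mapsto x_\lambda=(1-\lambda)x+\lambda\nabla\Psi(x)$ has a density $r_\lambda$. For almost every $x$ under the first law,

$$
r_0(x)=r_\lambda(x_\lambda)\det\{(1-\lambda)I+\lambda\nabla^2\Psi(x)\},
$$

where $\nabla^2\Psi\succeq0$ is the Alexandrov Hessian.

Apply this to the law of $G$ and to $\gamma$. Put $W=\nabla\Psi(G)-G$, and let $g$ be the density of $\gamma$. The determinant is at least $(\det\nabla^2\Psi)^\lambda$. Hence, almost surely,

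$$
r_\lambda(G+\lambda W)\le r_0(G)^{1-\lambda}r_1(G+W)^\lambda
=p^{\lambda-1}g(G+\lambda W)\,e^{-\lambda(1-\lambda)|W|^2/2}.
$$

This proves (1). Since $E[(g/r_{1/2})(G+W/2)]\le1$, it also gives $Ee^{|W|^2/8}\le p^{-1/2}$. Markov's inequality proves (2). ∎

### A.4. Proof of Theorem 1

Write $a'=e^{-4m}a$, $p=T(a)$, $p'=T(a')$ and $Z=Z_Y$. We may assume that $\mathcal E(Y)<p$, since otherwise there is nothing to prove. Put

$$
t_k(u)=\frac{f(u+y_k)}M,\qquad 
H=\sum_kt_k1\{t_k\ge a/M\},\qquad 
H'=\sum_kt_k1\{t_k\ge a'/M\}.
$$

Then $Z=\sum_kt_k$, $\int H=p$ and $\int H'=p'$. The function $D=|Z-1|+H'$ has $\int D\le3p'$. Let $\Delta=e^{-5m}$. Since $Z\le1+D$,

$$
\int_{\{D>\Delta\}}Z\le(\Delta^{-1}+1)\int D\le6e^{5m}p'. \tag{3}
$$

*Step 1. A random line.* Draw $J$ with probabilities $w_j$ and an independent $G\sim\gamma$. Set $X=\mu_J+\Sigma_J^{1/2}G$, and condition the pair $(J,G)$ on $f(X)\ge a$. Let $K$ be independent and uniform on $\{1,\dots,M\}$, and put $u_0=X-y_K$. Modulo 1, $u_0$ has density $H/p$. Moreover,

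$$
H(u_0)\ge t_K(u_0)\ge a/M\ge e^{-m}. \tag{4}
$$

Let $p_j=\int_{\{f\ge a\}}f_j$ and $\ell_j=\log(1/p_j)$. After the conditioning, $P(J=j)=w_jp_j/p$. Given $J=j$, the vector $G$ is a standard normal vector conditioned on a set of probability $p_j$. Let $W$ be the corresponding vector from Lemma 2. With $A=b+6$, define

$$
v=\frac{A}{\ell_J}\Sigma_J^{1/2}W,\qquad u_i=u_0+iv,\quad 0\le i<2m .
$$

By (1), $\lambda=Ai/\ell_j$ is at most 1, and $p_j^{\lambda-1}=e^{-Ai}/p_j$. Lemma 2(1) shows that the density of $u_i$ modulo 1 is at most

$$
\sum_{j:\,p_j>0}\frac{w_jp_j}{p}\cdot\frac{e^{-Ai}}{p_j}\cdot\frac1M\sum_kf_j(u+y_k)\le\frac{e^{-Ai}}{p}Z(u).
$$

Combining this with (3) and $p'\le e^{bm}p$ gives

$$
P\Big\{\max_{m\le i<2m}D(u_i)>\Delta\Big\}\le6e^{(b+5)m}\sum_{i\ge m}e^{-Ai}\le7e^{-m}.
$$

By Lemma 2(2) and (1), $P\{|W|^2>8\ell_J\}\le e^{-m}$. Thus, with probability at least $1-8e^{-m}$,

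$$
D(u_i)\le\Delta\quad(m\le i<2m),\qquad |W|^2\le8\ell_J. \tag{5}
$$

Fix an outcome for which (5) holds.

*Step 2. The remaining points have weight nearly 1 further along the line.* Let $S=\{k:t_k(u_0)\ge a/M\}$ and $b_i=\sum_{k\notin S}t_k(u_i)$. The set $S$ does not change with $i$, and $b_0=Z(u_0)-H(u_0)$.

For $k\in S$, either $t_k(u_i)\ge a'/M$, or $t_k(u_i)<a'/M\le e^{-4m}t_k(u_0)$. Hence

$$
\sum_{k\in S}t_k(u_i)\le H'(u_i)+e^{-4m}H(u_0).
$$

For $m\le i<2m$, it follows that

$$
|b_i-1|\le D(u_i)+e^{-4m}H(u_0)\le e^{-5m}+e^{-4m}H(u_0). \tag{6}
$$

*Step 3. Returning to $u_0$.* Write each wrapped density as a sum of normal densities. Then $b_i$ is a countable sum of terms $Ce^{\alpha i-qi^2/2}$, where $C>0$, $\alpha\in\mathbb R$ and $q=v^\top\Sigma_j^{-1}v$ for some $j$. By Assumption 1, (5) and (1),

$$
q\le\kappa\,v^\top\Sigma_J^{-1}v\le\frac{8\kappa A^2}{\ell_J}\le\frac1{1600m}=\omega^2 .
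$$

The sequence $e^{\alpha i+(\omega^2-q)i^2/2}$ is the moment sequence of a lognormal law, possibly degenerate. Summing these laws with the coefficients $C$ shows that $(b_i)$ has the form required in Lemma 1. By that lemma, (6) and (4),

$$
b_0\ge1-2e^{-2m}-e^{-m}H(u_0)\ge1-3e^{-m}H(u_0).
$$

Thus $u_0$ belongs to the set $B=\{u:Z(u)-1\ge(1-3e^{-m})H(u)\}$.

Since $u_0$ has density $H/p$, we have shown that $\int_BH\ge(1-8e^{-m})p$. Therefore

$$
\mathcal E(Y)\ge\int_B(Z-1)\ge(1-3e^{-m})(1-8e^{-m})p\ge(1-11e^{-m})p .\qquad∎
$$

### A.5. Proof of Lemma 3

We have $T(1/2)\ge1/2$, so $a_*\ge1/2$. Let $X=\mu_J+\Sigma_J^{1/2}G$ be an unconditioned draw from $f$. With probability at least $1/2$, $|G|^2\le2d$, and then

$$
f(X)\ge(\min_jw_j)(2\pi\kappa\sigma^2)^{-d/2}e^{-d}.
$$

Hence $a_*\ge(c_2/\sigma)^d$ for a constant $c_2>0$. Considering the cases $\sigma\ge c_2$ and $\sigma<c_2$ gives $\sigma^2a_*\ge c_2^2/2$.

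Each $f_j$ is a mixture of translates of the wrapped $N(0,\sigma^2I)$ density, so $\max f\le(2/\sigma)^d$. Consequently, $\log(\max f/a_*)\le Cd$.

Sums of log-convex functions are log-convex, so $\log f(x)+|x|^2/(2\sigma^2)$ is convex on $\mathbb R^d$. With $s=\nabla\log f(x)$, this gives

$$
\log f(x+y)\ge\log f(x)+s^\top y-\frac{|y|^2}{2\sigma^2}.
$$

Suppose that $f(x)\ge a_*$. Taking $y=\sigma^2s$ shows that $\sigma^2|s|^2\le2Cd$. It follows that $f(x+y)\ge f(x)/e$ whenever $|y|\le\sqrt\kappa\,\sigma\zeta$, where $\zeta=c_3d^{-1/2}\le1$ and $c_3>0$ is a small constant.

Let $a\ge a_*$ and $B_j(a)=\{g\in\mathbb R^d:f(\mu_j+\Sigma_j^{1/2}g)\ge a\}$. The $\zeta$-neighborhood of $B_j(a)$ lies in $B_j(a/e)$, and $\gamma\{B_j(a)\}\le\epsilon/w_j\le1/2$.

The Gaussian isoperimetric inequality (Borell 1975) states that the $\zeta$-neighborhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+\zeta)$, where $\Phi$ is the standard normal distribution function. Since $\Phi'/\Phi\ge1/4$ on $(-\infty,1]$,

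$$
\gamma\{B_j(a/e)\}\ge(1+\zeta/4)\,\gamma\{B_j(a)\}.
$$

Averaging over $j$ gives $T(a/e)\ge(1+\zeta/4)T(a)$. Take $a=a_*$ and $a=ea_*$. ∎

### A.6. Proof of Theorem 2

Put $a_-=a_*/e$ and $a_+=ea_*\ge1$. By Lemma 3, both $T(a_-)-\epsilon$ and $\epsilon-T(a_+)$ are at least a constant times $\epsilon/\sqrt d$. By Assumption 2, $\epsilon^s=o(d^{-1/2})$ for every fixed $s>0$.

(1) If $M\le a_-/d$, Proposition 2(1) gives an error of at least $(1-1/d)T(a_-)>\epsilon$. If $M=\lceil16a_+\ell\rceil\le45a_*\ell$, Proposition 2(2) bounds the error of ordered resampling by $T(a_+)+\epsilon^2+\epsilon^8\le\epsilon$.

(2) Apply Theorem 1 with $a=a_-$, $b=4\beta+1$, and $m$ the smallest even integer not below $c\ell+1$. Since $m$ has order $\ell$, Assumption 3 gives

$$
T(e^{-4m}a_-)\le\epsilon^{1-o(1)}e^{\beta(4m+1)}\le e^{bm}\epsilon\le e^{bm}T(a_-).
$$

It also gives $\int_{\{f\ge a_-\}}f_j\le T(a_-)/w_j\le\epsilon^{1-o(1)}$. On the other hand, $b+6\le7(1+\beta)$, so

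$$
12800\,\kappa(b+6)^2m\le0.63\,\ell+O(1).
$$

Both conditions in (1) therefore hold for large $d$. Every design with $M\le a_*\epsilon^{-c}\le e^ma_-$ points satisfies

$$
\mathcal E(Y)\ge(1-11\epsilon^c)\,T(a_-)>\epsilon .
$$

Proposition 1 gives the statement about lattices.

(3) Since $\beta<1$, Assumption 3 gives

$$
\int_0^{a_+}T(a)\,da\le a_*\epsilon^{1-o(1)}. \tag{7}
$$

Fix $s>0$. It suffices to prove each bound with the exponent $o(1)$ replaced by $s$, up to a factor 2.

*SIR.* Let $M$ be a prime between $a_*\epsilon^{-s}$ and $2a_*\epsilon^{-s}$. By Proposition 2(3) and (7), the error is at most $T(a_+)+\epsilon^{1+s-o(1)}\le\epsilon$.

*Redrawn GLS.* Use the same $M$. By Lemma 3, $\sigma^2M\ge d$ for large $d$. For $k\not\equiv0$ modulo $M$, the point $kz/M$ is uniform on the grid of mesh $1/M$. By Fourier expansion, the average of $f$ over any translate of this grid is at most

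$$
\sum_{h\in M\mathbb Z^d}e^{-2\pi^2\sigma^2|h|^2}\le(1+3e^{-19dM})^d\le1+1/M .
$$

Hence $E_zZ_Y(x)\le1+f(x)/M$. By Jensen's inequality, the output density $f(x)E_z[1/Z_Y(x)]$ satisfies the lower bound in (2). The estimate for SIR therefore applies.

*A fixed lattice.* Let $M$ be a prime between $a_*\epsilon^{-1-s}$ and $2a_*\epsilon^{-1-s}$, and let $y_k=kz/M$. Put $g=\min(f,a_+)$, and let $V$ be the variance of $M^{-1}\sum_kg(U+y_k)$ for the given $z$. Since $g\le f$ and $\int g\ge1-T(a_+)$,

$$
\mathcal E(Y)=\int(1-Z_Y)_+\le T(a_+)+\sqrt V .
$$

By Parseval's identity, $V$ is the sum of $|\hat g(h)|^2$ over the $h\ne0$ with $h^\top z\equiv0$ modulo $M$. For uniform $z$, this congruence has probability $1/M$ unless $h\in M\mathbb Z^d$. Thus

$$
E_zV\le\frac1M\int g^2+\frac1{M^2}\int|\nabla g|^2 .
$$

The first integral is at most $\int fg$, which is the left side of (7). The second is at most $a_+\int|\nabla f|^2/f$. By the Cauchy–Schwarz inequality,

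$$
\int\frac{|\nabla f|^2}{f}\le\sum_jw_j\operatorname{tr}\Sigma_j^{-1}\le\frac d{\sigma^2}.
$$

Using $\sigma^2a_*\ge c_1$, we obtain $E_zV\le\epsilon^{2+s-o(1)}$. Some generating vector therefore has $\mathcal E(Y)\le T(a_+)+\epsilon^{1+s/2-o(1)}\le\epsilon$. ∎

### A.7. Proof of Theorem 3

Fix $j$, and let $X=\mu_j+\Sigma_j^{1/2}G$ with $G\sim\gamma$. We first find a sum $L$ of $d$ independent and identically distributed terms such that, for large $d$ and all $\theta\ge0$,

$$
\log f_j(X)\ge L,\qquad \int f_j^{1+\theta}\le2^{1+\theta}Ee^{\theta L}. \tag{8}
$$

In case (a), take $L=\log f_j(X)$. In case (b), let $g_j$ be the $N(0,\Sigma_j)$ density on $\mathbb R^d$, and take $L=\log g_j(\Sigma_j^{1/2}G)$. The first part of (8) is clear.

For the second part in case (b), let $r=1+\theta$. For $k\in\mathbb Z^d\setminus\{0\}$, the cube $k+[-1/2,1/2]^d$ lies in a half-space at distance at least $|k|/2$ from the origin. Its probability under $N(0,\Sigma_j/r)$ is therefore at most $e^{-r|k|^2/(8\kappa\sigma^2)}$. Minkowski's inequality gives

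$$
\|f_j\|_r\le\|g_j\|_{L^r(\mathbb R^d)}\sum_{k\in\mathbb Z^d}e^{-|k|^2/(8\kappa\sigma^2)} .
$$

The sum tends to 1 because $\sigma^2\log d\to0$. This proves (8).

Let $\phi$ be the standard normal density on $\mathbb R$. Up to an additive constant, each term of $L$ has the law of $\zeta_s$ for some $s\in[0,\sqrt\kappa]$, where

$$
\zeta_s=\log\sum_{k\in\mathbb Z}\phi(G_1+k/s)\quad(s>0),\qquad \zeta_0=\log\phi(G_1).
$$

Case (b) corresponds to $s=0$. The variable $\zeta_s$ is continuous in $s$, lies between $\log\phi(G_1)$ and $\log(1+\sqrt\kappa)$, and has no atoms. By dominated convergence, $\Lambda_s(\theta)=\log Ee^{\theta\zeta_s}$ and its derivatives in $\theta$ are jointly continuous for $\theta\ge0$. Moreover, $\Lambda_s''>0$, and

$$
\psi_s(\theta)=\theta\Lambda_s'(\theta)-\Lambda_s(\theta)
$$

increases from 0 to infinity.

By compactness, there is $\beta<\infty$ with $\psi_s(\beta)\ge\eta$ for all $s$. If $\eta<\min_s\psi_s(1)$, we can take $\beta<1$. In case (b) only $s=0$ is needed, and

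$$
\psi_0(\theta)=\tfrac12\{\log(1+\theta)-\theta/(1+\theta)\}
$$

gives the stated threshold.

Put $\ell'=\ell-\ell^{3/4}-\log(1/w_j)=(1-o(1))\ell$. Choose $\theta\in(0,\beta]$ with $d\,\psi_s(\theta)=\ell'$. Since $\Lambda_s''$ is bounded below on the compact parameter range, $\theta\sqrt d=O(\sqrt\ell)$. Let $x$ be the mean of $L$ under the law tilted by $e^{\theta L}$, so that $Ee^{\theta L}=e^{\theta x-\ell'}$.

By the Berry–Esseen theorem, the event $x\le L\le x+\sqrt d$ has tilted probability at least a constant $c_4>0$. Undoing the tilt and using (8), we get

$$
T(w_je^x)\ge w_jP(L\ge x)\ge c_4w_je^{-\ell'-\theta\sqrt d}>\epsilon
$$

for large $d$. Hence $e^x\le a_*/w_j$. For $a\le a_*$, Markov's inequality and (8) now give

$$
\int_{\{f_j\ge a\}}f_j\le2^{1+\theta}a^{-\theta}e^{\theta x-\ell'}
\le2^{1+\beta}w_j^{-\beta}e^{-\ell'}(a_*/a)^\beta
=\epsilon^{1-o(1)}(a_*/a)^\beta,
$$

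uniformly in $j$ and $a$.

Finally, $f\le\max_jf_j$ implies $f1\{f\ge a\}\le\sum_jf_j1\{f_j\ge a\}$. There are at most $d^{O(1)}=\epsilon^{-o(1)}$ components, so summing over $j$ proves Assumption 3. The remaining statements follow from Theorem 2. ∎
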